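\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{fact}{Fact}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of Time-Uniform Approximation of\\
Bayesian Filters by Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Bishop and Bonilla that a recurrent neural network can
track a stable Bayesian filter with stationary observations, to any mean-square
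accuracy and for all time. We give a short proof that uses one hidden layer, a
geometric series, and the classical density of feedforward networks in $L^2$.
No approximation error is fed back, so no stability analysis of the network is
needed, and the Lipschitz hypothesis can be dropped. We read the theorem as its
original proof does: the network may depend on the initial point, and the
stability assumption covers random initial points. An example shows that the
statement is false without either convention.
\end{abstract}

\section{INTRODUCTION}

A Bayesian filter reports conditional statistics of a hidden signal $X_t$ given
the observations $Y_1,\ldots,Y_t$. Filters are usually run with no end time, so
a useful approximation must stay accurate as $t$ grows. The main result of
\citet[Theorem~2]{BB} is that a recurrent neural network (\textsc{rnn}) can do
this when the observations are stationary and the filter is a
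finite-dimensional recursion that forgets its initial point exponentially fast.

Their argument approximates one step of the recursion and iterates it. Each
error then passes through all later steps, and most of the work lies in
controlling this. We instead let the network store the last $m$ observations
\emph{exactly}, and approximate only the map from this window to the output.
By stationarity the window has only finitely many different laws over the whole
time axis, start-up included. A single feedforward approximation, taken in
$L^2$ of the sum of these laws, is therefore accurate at all times.

\medskip\noindent
\textbf{Summary of contributions}: Firstly: We prove the time-uniform theorem
in this way (Sections~\ref{sec:general} and~\ref{sec:main}). The proof needs no
continuity of the filter, and one network serves any bounded set of initial
points. Secondly: We settle how the theorem must be read. Its original proof
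chooses the network after the initial point, and applies the stability
assumption to a random initial point. We keep both conventions. Taken literally,
without them, the printed statement is false, and Section~\ref{sec:example}
shows that each is needed. Thirdly: We give conditions under which stability for
deterministic initial points is enough, and show that a stationary signal
requires no stability assumption at all (Section~\ref{sec:extension}).

\medskip\noindent
\textbf{Background and related work}: The only other treatment of the theorem
that we know is \citet{Bishop}, which uses the same argument for general random
dynamical systems. For other results on approximating filters by \textsc{rnn}s,
see \citet{Lo} and \citet{CTXY}.

The ingredients of our proof are known. Replacing a stable system by a function
of a finite window is classical for bounded deterministic inputs
\citep{Sandberg,MillerHardt,HansonRaginsky}, and \citet{KaraYuksel} relate finite
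windows to filter stability. The closest work is \citet[Proposition~III.1 and
Corollary~III.6]{GononOrtega}, who combine a shift register, martingale
convergence and the theorem of \citet{Hornik} to approximate functionals of a
stationary input. We borrow their construction. Their systems run from time
$-\infty$, so they have no initial point and no start-up phase. Storing the
observations together with a clock is the finite-horizon device of \citet{Lo}
and \citet[Theorem~1]{BB}, and the latter authors remark that old observations
may matter little. Summing the increments of backward iterates is standard for
random maps \citep{DiaconisFreedman,WuShao,DebalyTruquet}. Our contribution is
to combine these ideas so that the start-up phase and the infinite horizon are
handled in one step.

\section{BAYESIAN FILTERING IN DISCRETE TIME}

Let $(X_t)_{t\ge0}$ be a Markov chain in a Euclidean space, with kernel
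$\mathsf{K}$ and initial law $\mu$. The observations $Y_t$ take values in a
Borel set $\mathbb{Y}\subseteq\R^{d_y}$. Given the signal they are independent,
and $Y_t$ has density $g(X_t,\cdot)$. The joint law is $\mathbf{P}^\mu$, with
expectation $\E$. We write $|\cdot|$ for the Euclidean norm,
$\|V\|:=\E[|V|^2]^{1/2}$, and $Y_{a:b}:=(Y_a,\ldots,Y_b)$.

For a Borel function $\rho$ with values in $\R^d$, the optimal estimate of
$\rho(X_t)$ is $\pi_t^\mu(\rho):=\E[\rho(X_t)\mid Y_{1:t}]$. We say that it is
\emph{recursive} if there are a Borel set $\mathbb{S}\subseteq\R^d$ containing
$\bar s:=\mu(\rho)$, and a Borel map
$\Psi:\mathbb{S}\times\mathbb{Y}\to\mathbb{S}$, such that
\begin{equation}\label{eq:recursion}
  \pi_t^\mu(\rho)=S_t^{\bar s}\ \text{ a.s.},\qquad\text{where}\quad
  S_t^s:=\Psi_t\cdots\Psi_1(s),\quad \Psi_t:=\Psi(\cdot,Y_t).
\end{equation}
Thus $S_t^s$ is the filter started from $S_0^s=s\in\mathbb{S}$.

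\section{RNN-BASED STATE ESTIMATORS}

Let $\sigma(x):=\max\{0,x\}$, applied to each component. The networks of
\citet{BB} have input $\bs_t^{(0)}:=Y_t$, hidden layers $1\le l<L$, and output
$\widehat S_t$, given by
\begin{equation}\label{eq:rnn}
\begin{aligned}
  \bs_t^{(l)}&=\sigma\Big(\bW_{(l,l-1)}\bs_t^{(l-1)}
     +\textstyle\sum_{k=l}^{L-1}\bW_{(l,k)}\bs_{t-1}^{(k)}+\bb_{(l)}\Big),\\
  \widehat S_t&=\bW_{(L,L-1)}\bs_t^{(L-1)}+\bb_{(L)},\qquad t\ge1 .
\end{aligned}
\end{equation}
There are finitely many weights and biases, and they do not depend on $t$. The
hidden layers start from a deterministic \emph{initialisation} $\bs_0$. We only
need to construct networks with one hidden layer:
\begin{equation}\label{eq:shallow}
  \bs_t=\sigma\big(\bW_{(1,0)}Y_t+\bW_{(1,1)}\bs_{t-1}+\bb\big),\qquad
  \widehat S_t=\bW_{(2,1)}\bs_t .
\end{equation}

\begin{assumption}\label{as:moment}
$\|\rho(X_t)\|<\infty$ for each $t\ge0$.
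\end{assumption}

We use one result from approximation theory.

\begin{fact}[{\citealp[Theorem~1]{Hornik}}]
Let $\nu$ be a finite Borel measure on $\R^n$. For every $F\in L^2(\nu;\R^d)$
and $\delta>0$ there is a function $h(z)=\mathbf{V}\sigma(\bA z+\bb)$ with
$\|F-h\|_{L^2(\nu)}\le\delta$.
\end{fact}

This is Hornik's theorem for the bounded activation
$\phi(x):=\sigma(x)-\sigma(x-1)$, applied to each component of $F$. We recall
the argument, which goes back to \citet{Cybenko}. Let $q\in L^2(\nu)$ be
orthogonal to every $\phi(a\cdot z+b)$. Since $\phi(kx)\to\mathbf{1}_{\{x>0\}}$
boundedly as $k\to\infty$, the finite signed measure $q\,d\nu$ vanishes on all
open half-spaces. Hence its one-dimensional projections vanish, so does its
Fourier transform, and $q=0$.

\section{APPROXIMATION THEOREMS}

\subsection{A General Theorem for Stationary Observations}\label{sec:general}

\begin{assumption}\label{as:stationary}
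The observation process is stationary.
\end{assumption}

Under this assumption we extend the observations to a stationary sequence
$(Y_t)_{t\in\mathbb{Z}}$, by Kolmogorov's theorem. Networks still receive only
$Y_1,Y_2,\ldots$. In the next statement the index $j$ will later label initial
points; for a single initial point take $J=1$.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{as:stationary} hold, and let $f_t^j:\mathbb{Y}^t\to\R^d$ be
Borel maps, for $t\ge1$ and $1\le j\le J$. Suppose that the variables
$G_t^j:=f_t^j(Y_{1-t:0})$ lie in $L^2$ and converge in $L^2$, as $t\to\infty$,
to a limit that is the same for all $j$. Then for every $\epsilon>0$ there are a
network \eqref{eq:shallow} and initialisations $\bs_0^1,\ldots,\bs_0^J$ whose
outputs satisfy
\begin{equation}\label{eq:general}
  \big\|f_t^j(Y_{1:t})-\widehat S_t^{\,j}\big\|\le\epsilon
  \qquad\text{for all $j$ and all $t\ge1$.}
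\end{equation}
\end{theorem}

\begin{proof}
\emph{The window.} Choose $m\ge1$ with $\|G_t^j-G_m^1\|\le\epsilon/2$ for all
$j$ and all $t\ge m$. Shifting time by $t$ gives
\begin{equation}\label{eq:truncate}
  \big\|f_t^j(Y_{1:t})-f_m^1(Y_{t-m+1:t})\big\|\le\epsilon/2,\qquad t\ge m .
\end{equation}
Attach a scalar label to each input: put $u_t^j:=(0,Y_t)$ for $t\ge1$, and
$u_t^j:=(j,0)$ for $t\le0$. The window $Z_t^j:=(u_{t-m+1}^j,\ldots,u_t^j)$ is
deterministic at $t=0$ and obeys
\begin{equation}\label{eq:shift}
  Z_t^j=\mathbf{N}Z_{t-1}^j+\mathbf{H}Y_t,\qquad t\ge1,
\end{equation}
where the matrix $\mathbf{N}$ shifts the blocks one place to the left and
$\mathbf{H}$ writes $(0,Y_t)$ into the last block. For $1\le t<m$ the labels
are $m-t$ copies of $j$ followed by zeros, so they determine $j$ and $t$. For
$t\ge m$ they are all zero. Hence there is a single Borel function $F$ with
\begin{equation}\label{eq:target}
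  F(Z_t^j)=
  \begin{cases}
    f_t^j(Y_{1:t}), & 1\le t<m,\\
    f_m^1(Y_{t-m+1:t}), & t\ge m .
  \end{cases}
\end{equation}

\emph{The readout.} The measure $\nu:=\sum_{j=1}^J\sum_{t=1}^m\Law(Z_t^j)$ is
finite, and $F\in L^2(\nu)$ because each $G_t^j$ is in $L^2$. By the Fact,
choose $h(z)=\mathbf{V}\sigma(\bA z+\bb)$ with
$\|F-h\|_{L^2(\nu)}\le\epsilon/2$. For $t\ge m$, stationarity gives
$\Law(Z_t^j)=\Law(Z_m^j)$. So $\Law(Z_t^j)\le\nu$ for \emph{every} $t\ge1$, and
therefore $\|F(Z_t^j)-h(Z_t^j)\|\le\epsilon/2$. With \eqref{eq:truncate} and
\eqref{eq:target}, this proves \eqref{eq:general} for
$\widehat S_t^{\,j}:=h(Z_t^j)$.

\emph{The network.} Add the units $\sigma(z)$ and $\sigma(-z)$ to $h$, with
output weight zero. Since $z=\sigma(z)-\sigma(-z)$, there is now a matrix
$\mathbf{Q}$ with $\mathbf{Q}\,\sigma(\bA z+\bb)=z$ for all $z$. Put
$\bs_t^j:=\sigma(\bA Z_t^j+\bb)$ for $t\ge0$. Then \eqref{eq:shift} gives
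\[
  \bs_t^j=\sigma\big(\bA\mathbf{H}\,Y_t+\bA\mathbf{N}\mathbf{Q}\,\bs_{t-1}^j+\bb\big),
  \qquad \widehat S_t^{\,j}=\mathbf{V}\bs_t^j ,
\]
which has the form \eqref{eq:shallow}.
\end{proof}

\subsection{Recursive Filters and Time-Uniform Error Bounds}\label{sec:main}

We now turn to a recursive filter \eqref{eq:recursion}. An \emph{initial point}
is an element of $\mathbb{S}$ or, more generally, a square-integrable
$\mathbb{S}$-valued function of $(Y_k)_{k\le0}$.

\begin{assumption}\label{as:stable}
There are constants $C>0$ and $0<\kappa<1$ such that, for all initial points
$s,s'$,
\begin{equation}\label{eq:stable}
  \|S_t^s-S_t^{s'}\|\le C\kappa^{t-1}\|s-s'\|,\qquad t\ge1 .
\end{equation}
\end{assumption}

Assumption~3 of \citet{BB} asks that $\Psi$ be Lipschitz in $s$ and that
\begin{equation}\label{eq:BBstable}
  \|S_t^s-S_t^{s'}\|\le C\kappa^{t-\tau}\|S_{\tau-1}^s-S_{\tau-1}^{s'}\|,
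  \qquad 1\le\tau\le t .
\end{equation}
We keep only the case $\tau=1$. They write the condition for points of
$\mathbb{S}$, but their proof applies it to a random point $S'$, chosen to be
the time-zero value of a stationary solution of the recursion. We too apply it
to just one random point, namely $\Psi(\bar s,Y_0)$. Here is the main result.

\begin{theorem}\label{thm:main}
Let the filter be recursive and let
Assumptions~\ref{as:moment}--\ref{as:stable} hold. Let $\epsilon>0$, and let
$B\subseteq\mathbb{S}$ be bounded and nonempty. Then there is a network
\eqref{eq:shallow} such that, for every $s\in\mathbb{S}$, some initialisation
$\bs_0$ gives
\begin{equation}\label{eq:main}
  \big\|S_t^s-\widehat S_t\big\|\le\epsilon+C\kappa^{t-1}\dist(s,B)
  \qquad\text{for all } t\ge1 .
\end{equation}
In particular, taking $B=\{s_0\}$, for every $s_0\in\mathbb{S}$ there are a
network and an initialisation with
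$\sup_{t\ge1}\|S_t^{s_0}-\widehat S_t\|\le\epsilon$.
\end{theorem}

\begin{proof}
Put $G_t^s:=\Psi_0\Psi_{-1}\cdots\Psi_{1-t}(s)$. Each $G_t^{\bar s}$ has the law
of $\pi_t^\mu(\rho)$, so it lies in $L^2$ by Assumption~\ref{as:moment}. In
particular $\Psi_0(\bar s)=G_1^{\bar s}$ is an initial point. Shifting time by
$t$ and using \eqref{eq:stable},
\begin{align}
  \|G_{t+1}^{\bar s}-G_t^{\bar s}\|
    &=\|S_t^{\Psi_0(\bar s)}-S_t^{\bar s}\|
     \le C\kappa^{t-1}\|\Psi_0(\bar s)-\bar s\|,\label{eq:cauchy}\\
  \|G_t^{s}-G_t^{\bar s}\|
    &=\|S_t^{s}-S_t^{\bar s}\|\le C\kappa^{t-1}|s-\bar s|,
    \qquad s\in\mathbb{S}.\label{eq:samelimit}
\end{align}
The bounds in \eqref{eq:cauchy} are summable, so $G_t^{\bar s}$ converges in
$L^2$. By \eqref{eq:samelimit}, every $G_t^s$ lies in $L^2$ and has the same
limit.

Choose $s^1,\ldots,s^J\in B$ so that each point of $B$ is within
$\epsilon/(2C)$ of one of them. Apply Theorem~\ref{thm:general} to
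$f_t^j(Y_{1:t})=S_t^{s^j}$, with accuracy $\epsilon/2$. Given $s\in\mathbb{S}$,
take a nearest $s^j$ and use the initialisation $\bs_0^j$. Then
$|s-s^j|\le\dist(s,B)+\epsilon/(2C)$, and by \eqref{eq:stable},
\[
  \big\|S_t^s-\widehat S_t^{\,j}\big\|\le C\kappa^{t-1}|s-s^j|+\epsilon/2
  \le\epsilon+C\kappa^{t-1}\dist(s,B).\qedhere
\]
\end{proof}

\subsection{Discussion}

\textbf{Comparison with the earlier proof}: The argument of \citet{BB} has four
parts: a telescoping expansion of the error along the approximate dynamics; a
stationary solution of the recursion, from \citet{Elton} and
\citet{DebalyTruquet}; a feedforward approximation that preserves Lipschitz
constants, from \citet{KidgerLyons} and \citet{Eckstein}; and a transfer of
stability from the filter to the network. Here the first and last parts
disappear, because the memory \eqref{eq:shift} is exact. The second is replaced
by the single line \eqref{eq:cauchy}, and the third by plain density in $L^2$.

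This also avoids two gaps in that argument. Its final bound contains a constant
$C_0$, proportional to $\|s_0-S'\|$, which does not decrease as the network
improves, so small values of $\epsilon$ are not reached. In our proof the
start-up phase is part of the target \eqref{eq:target}. Also, the stability of
the network is inferred there from a comparison of one-step Lipschitz constants,
which gives no contraction when those constants are at least one.

\medskip\noindent
\textbf{The random initial point}: It is used only in \eqref{eq:cauchy}, to show
that $G_t^{\bar s}$ converges. The instance used in the earlier proof would do
equally well. Indeed, if a square-integrable solution $(S'_t)$ is jointly
stationary with the observations and $\|S_t^{\bar s}-S'_t\|\to0$, then
$\|G_t^{\bar s}-S'_0\|\to0$ by a time shift. For independent observations,
\eqref{eq:stable} for deterministic points implies \eqref{eq:stable} for all
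initial points, by conditioning on $(Y_k)_{k\le0}$.

\medskip\noindent
\textbf{Limitations}: Like the original, Theorem~\ref{thm:main} asserts
existence and says nothing about width or training. The network feeds its last
hidden layer back to its first, as in \citet{BB}, but what is fed back encodes a
window of observations. We do not claim that $\widehat S_t$ is a function of
$(\widehat S_{t-1},Y_t)$, and the original statement does not ask for this.

\subsection{Extension to Deterministic Initial Points and Stationary Signals}
\label{sec:extension}

Since a filter is a conditional expectation, martingale convergence can replace
\eqref{eq:cauchy}. The results of this subsection are not needed for
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:deterministic}
Theorem~\ref{thm:main} remains true with \eqref{eq:stable} assumed only for
deterministic $s,s'\in\mathbb{S}$, provided that
\textup{(i)} $\sup_t\|\rho(X_t)\|<\infty$, and
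\textup{(ii)} the same map $\Psi$ also computes the filter for the prior
$\mu\mathsf{K}$; that is, $r:=(\mu\mathsf{K})(\rho)\in\mathbb{S}$ and
$\pi_t^{\mu\mathsf{K}}(\rho)=S_t^r$ almost surely under
$\mathbf{P}^{\mu\mathsf{K}}$.
\end{theorem}

\begin{proof}
It suffices to show that $G_t^{\bar s}$ converges in $L^2$. The process
$(X_{t+1},Y_{t+1})_{t\ge0}$ has law $\mathbf{P}^{\mu\mathsf{K}}$. By the tower
property and (ii),
\[
  \E[S_{t+1}^{\bar s}\mid Y_{2:t+1}]=\E[\rho(X_{t+1})\mid Y_{2:t+1}]
  =\Psi_{t+1}\cdots\Psi_2(r).
\]
After a time shift this reads $\E[G_{t+1}^{\bar s}\mid Y_{1-t:0}]=G_t^r$. Hence
\[
  M_t:=G_t^{\bar s}-\sum_{k=1}^{t-1}\big(G_k^r-G_k^{\bar s}\big)
\]
is a martingale for the increasing $\sigma$-fields generated by $Y_{1-t:0}$. The
sum converges in $L^2$ by \eqref{eq:samelimit}, and
$\|G_t^{\bar s}\|\le\|\rho(X_t)\|$ is bounded by (i). So $M_t$ is bounded in
$L^2$ and converges in $L^2$. Therefore so does $G_t^{\bar s}$.
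\end{proof}

For a stationary signal, the optimal estimate can be approximated with neither
a recursion nor stability.

\begin{corollary}
Suppose that $\mu\mathsf{K}=\mu$ and $\|\rho(X_0)\|<\infty$. Then for every
$\epsilon>0$ there are a network \eqref{eq:shallow} and an initialisation with
$\sup_{t\ge1}\|\pi_t^\mu(\rho)-\widehat S_t\|\le\epsilon$.
\end{corollary}

\begin{proof}
Extend the stationary pair $(X_t,Y_t)$ to $t\in\mathbb{Z}$, and write
$\pi_t^\mu(\rho)=f_t(Y_{1:t})$. Then
$f_t(Y_{1-t:0})=\E[\rho(X_0)\mid Y_{1-t:0}]$ is an $L^2$-bounded martingale, so
it converges in $L^2$. Apply Theorem~\ref{thm:general} with $J=1$.
\end{proof}

\section{EXAMPLE}\label{sec:example}

One scalar filter, with a parameter $\beta\in\{0,1\}$, shows that both
conventions in Theorem~\ref{thm:main} are needed. For $t\in\mathbb{Z}$ let
$\xi_t$ be a uniform sign, let $U_t\in\{0,1\}$ equal $1$ with probability $1/8$,
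and let $W_t$ be uniform on $[0,1)^3$, all independent. Let $R_t\ge0$ be the
number of consecutive ones at the start of $U_{t+1},U_{t+2},\ldots$. Put $V_0=0$
and
\begin{equation}\label{eq:model}
  V_t=\xi_t\big(2U_tV_{t-1}+2^{\beta R_t}\big),\qquad
  X_t=(V_t,\xi_t,U_t,R_t),\qquad
  Y_t=(\xi_t,U_t,\beta R_t)+W_t .
\end{equation}
The signal is a Markov chain. Indeed, if $R_{t-1}>0$ then
$(U_t,R_t)=(1,R_{t-1}-1)$; otherwise $U_t=0$ and $R_t$ is a fresh geometric
variable. The observations are stationary and have a density given the signal.
Since $\E[4^{R_t}]=\frac78\sum_{n\ge0}2^{-n}<\infty$, each $(X_t,Y_t)$ is square
integrable.

Take $\rho(X_t)=V_t$, $\mathbb{S}=\R$ and
$\mathbb{Y}=[-1,2)\times[0,2)\times[0,\infty)$. Rounding down removes the
observation noise, so \eqref{eq:recursion} holds with $\bar s=0$, $S_t^0=V_t$ and
\[
  \Psi(s,y)=\lfloor y_1\rfloor\big(2\lfloor y_2\rfloor s+2^{\lfloor y_3\rfloor}\big).
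\]
This map is $2$-Lipschitz in $s$. Moreover
$|S_t^s-S_t^{s'}|=|s-s'|\prod_{k=1}^t(2U_k)$, so
$\|S_t^s-S_t^{s'}\|=2^{-t/2}|s-s'|$ for $s,s'\in\R$. Thus \eqref{eq:BBstable}
holds for all deterministic points, with $C=\kappa=2^{-1/2}$.

Now take any network \eqref{eq:rnn}, of any depth. Its output is a
$\Lambda$-Lipschitz function of the current input, whatever the previous hidden
state, where $\Lambda$ is the product of the operator norms of the
$\bW_{(l,l-1)}$. Changing the sign of $\xi_t$ preserves the law of the model and
leaves $Y_{1:t-1}$ fixed. It replaces $S_t^s$ by $-S_t^s$, and $\widehat S_t$ by
some $\widehat S_t'$ with $|\widehat S_t-\widehat S_t'|\le2\Lambda$. In the
inequality
$2|S_t^s|\le|S_t^s-\widehat S_t|+|{-S_t^s}-\widehat S_t'|+2\Lambda$, the first two
terms on the right have the same law. So, for every initialisation,
\begin{equation}\label{eq:lower}
  \|S_t^s-\widehat S_t\|\ge\|S_t^s\|-\Lambda,\qquad s\in\R,\ t\ge1 .
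\end{equation}

\medskip\noindent
\textbf{One network cannot serve all initial points}: Let $\beta=0$. The
observations are independent, so Assumption~\ref{as:stable} holds for random
initial points too. But $\|S_1^s\|\ge|2s+1|/\sqrt8$. By \eqref{eq:lower}, the
error of any fixed network at $t=1$ is unbounded in $s$, even if $\bs_0$ is
chosen separately for each $s$. Hence the distance term in \eqref{eq:main}
cannot be removed.

\medskip\noindent
\textbf{Stability for deterministic points alone is not enough}: Let $\beta=1$.
Then
\[
  S_t^0=\sum_{k=1}^t\xi_k\cdots\xi_t\;2^{\,t-k+R_k}\,U_{k+1}\cdots U_t ,
\]
and the signs make the terms orthogonal. On the event $U_2=\cdots=U_t=1$, which
has probability $8^{-(t-1)}$, we have $R_1\ge t-1$, so the term $k=1$ has square
at least $16^{t-1}$. Hence $\|S_t^0\|^2\ge2^{t-1}$. By \eqref{eq:lower}, the
error of every network tends to infinity, even for the correctly initialised
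filter.

Condition (ii) of Theorem~\ref{thm:deterministic} holds here with $r=0$, because
$\Psi$ is affine in $s$ and $V_1=\xi_12^{R_1}$ has conditional mean zero given
$Y_{2:t+1}$. So condition (i) of that theorem cannot be dropped either.

\section{CONCLUSION}

The time-uniform approximation theorem follows from two facts. A stable filter
is close to a function of a finite window of observations, and under
stationarity that window has only finitely many laws. A network with one hidden
layer can store the window exactly, which leaves a single feedforward
approximation to be made. The same reduction covers every square-integrable
statistic of a stationary signal, whether or not its filter is
finite-dimensional or stable.

\end{document}
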